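# A dimension-free randomized algorithm for the stochastic $H^\infty$-norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that approximates the $H^\infty$-norm of a mean-square stable Itô system to relative accuracy $\varepsilon$, using matrix-vector products and shifted linear solves. The number of these operations does not depend on the state dimension. It is of order $\varepsilon^{-5/4}$, up to logarithms and a polynomial in the number of inputs, the number of noise terms, the length of an ADI cycle and the inverse stability margin of the noise. No low-rank property of Gramians or Riccati solutions is assumed. In the same model of computation, no deterministic algorithm admits such a bound, and no randomized algorithm achieves an exponent below $1$.

## 1 Introduction

The $H^\infty$-norm of a deterministic linear system can be computed by Hamiltonian eigenvalue methods [4]. For large sparse systems there are methods that need only matrix-vector products or shifted solves [5, 6].

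For systems with multiplicative noise, the norm was introduced by Hinrichsen and Pritchard [2]. Damm, Benner and Hauth [1] compute it by bisection and a Newton iteration for a Riccati equation. Their method works with dense $n\times n$ matrices, at a cost of order $n^3$ per inner step. They report about an hour for $n=256$ and ask for a faster method.

Large-scale work on the underlying matrix equations has relied on low-rank approximation. See [7, 8] for generalized Lyapunov equations, [10] for stochastic Riccati equations and [11] for stochastic KYP inequalities. The closest to our approach is the RADI-type iteration of Guo and Liang [10]. With $\nu$ noise terms, each of its steps multiplies the width of a residual factor by $\nu+1$, and a truncated singular value decomposition reduces it again. This is efficient when the singular values decay quickly. To our knowledge, no method for the stochastic $H^\infty$-norm has been shown to have cost linear in $n$.

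In this note we obtain such a method, for fixed accuracy and conditioning (Theorem 2.3). The idea is to give up approximating the Riccati solution. We compress its increments at random and without bias. The resulting errors may be large as matrices, but they are small on all trajectories that an input can produce. We also prove that randomness is necessary. On a family of single-input single-output systems, every deterministic algorithm needs $n/16$ products or solves, while ours needs a power of $\log n$ (Theorem 4.1).

Several ingredients are known. Propagating factored Riccati increments is the idea of the Chandrasekhar recursions [12] and of RADI [13]. A Cayley transformation for stochastic Riccati equations appears in [9], and systems indexed by words in [14]. Our compression combines a randomized range finder [15] with sampling of the remainder, as in Hutch++ [16]. The test matrices are Gaussian tensor trains, see [17, 18] and, for recent analyses and trace estimators, [19, 20, 21]. Sampling increments rather than iterates is familiar from variance reduction [22]. What we add is an error estimate that is uniform over all inputs, and a bound on the total sampling effort that remains valid close to the critical level.

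Section 2 states the main result and reduces the problem to a system on a tree. Section 3 describes the algorithm. Section 4 contains an example and the lower bounds. Input-dependent noise is treated in Appendix A.1, and the proofs are collected in Appendix A.2.

## 2 The stochastic $H^\infty$-norm and its cost

Consider the system
$$dx=(Ax+Bu)\,dt+\sum_{j=1}^\nu N_jx\,dw_j,\qquad y=Cx+Du, \tag{1}$$
with $n$ states, $m$ inputs, $p$ outputs and $\nu\ge1$ independent standard Wiener processes. We assume throughout that (1) is asymptotically mean-square stable. Let $\mathbb L:u\mapsto y$ be its input-output operator for $x(0)=0$, acting on non-anticipating processes with $\mathcal E\int_0^\infty|u|^2dt<\infty$. The *stochastic $H^\infty$-norm* is $\|\mathbb L\|$, and we assume that it is nonzero.

For $\gamma>0$ and symmetric $X$ define the quadratic form
$$\Lambda_X(x,u)=2x^TX(Ax+Bu)+\sum_{j=1}^\nu x^TN_j^TXN_jx+|Cx+Du|^2-\gamma^2|u|^2 .$$
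We use the following part of the bounded real lemma. Our $X$ has the opposite sign to that in [1].

**Theorem 2.1** ([2, 3]). *If $\gamma>\|\mathbb L\|$, then $\Lambda_X\le0$ for some $X\ge0$. If $\Lambda_X\le0$ for some $X\ge0$, then $\gamma\ge\|\mathbb L\|$.*

### 2.1 The main result

An *operation* is the product of one vector with $A$, $N_j$, $B$, $C$, $D$ or $(sI-A)^{-1}$, $s>0$, or with the transpose of one of these matrices. Algorithms access the system only through operations. They use exact real arithmetic with square roots, and randomized algorithms may draw Gaussian numbers.

**Assumption 2.2.** We are given $\rho\in(0,1)$, $\kappa\ge1$ and shifts $s_1,\dots,s_J>0$ such that, for some matrix $\Theta>0$ and the norm $\|x\|_\Theta=(x^T\Theta x)^{1/2}$:

(a) $A^T\Theta+\Theta A+\rho^{-1}\sum_jN_j^T\Theta N_j\le0$;

(b) $\big\|\prod_{i=1}^J(s_iI+A)(s_iI-A)^{-1}\big\|_\Theta^2\le\frac12$;

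(c) $\|\Theta^{1/2}B\|\,\|C\Theta^{-1/2}\|\le\kappa\,\|\mathbb L\|\min_is_i$.

The matrix $\Theta$ need not be known. Such parameters exist for every system under consideration. Indeed, write $\mathcal L_A(X)=A^TX+XA$ and $\Pi_N(X)=\sum_jN_j^TXN_j$. Then (a) can be met for every $\rho<1$ above the spectral radius of $\mathcal L_A^{-1}\Pi_N$, see [3, Theorem 3.6.1]. This spectral radius also governs the inner iteration of [1]. Condition (b) says that one cycle of the deterministic ADI iteration is a contraction, which can be achieved by repeating shifts. The constant $\kappa$ will enter only logarithmically.

For $0<\varepsilon<1$ put
$$d=1+J\left\lceil\frac4{1-\rho}\,\ln\frac{24\kappa J}{(1-\rho)\varepsilon}\right\rceil . \tag{2}$$

**Theorem 2.3.** *Let Assumption 2.2 hold and let $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm whose output $\hat\gamma$ satisfies $\big|\hat\gamma-\|\mathbb L\|\big|\le\varepsilon\|\mathbb L\|$ with probability at least $1-\delta$. It uses at most*
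$$\mathcal N=O\Big(\nu\,m^{3/2}d^{\,8}\,\varepsilon^{-5/4}\log^2\frac{dm}{\varepsilon\delta}\Big)$$
*operations and $O((n+p+\mathcal N)\mathcal N^2)$ further arithmetic steps. The implied constants are absolute.*

### 2.2 Reduction to a system on a tree

For a shift $s>0$ and given $(z,u)$, set
$$x=(sI-A)^{-1}(\sqrt{2s}\,z+Bu),\quad z_0=\sqrt{2s}\,x-z,\quad z_j=N_jx\ \ (j\ge1),\quad y=Cx+Du. \tag{3}$$
Then $z_0+z=\sqrt{2s}\,x$ and $z_0-z=\sqrt{2/s}\,(Ax+Bu)$. Therefore
$$\Lambda_X(x,u)=\sum_{j=0}^\nu z_j^TXz_j-z^TXz+|y|^2-\gamma^2|u|^2. \tag{4}$$

To use all shifts, take vectors $\mathbf z,\mathbf u$ with $J$ blocks. Apply (3) with shift $s_i$ to block $i$, and store $z_j$ in block $i+1$ modulo $J$. This defines matrices with $\mathbf z_j=\mathbf A_j\mathbf z+\mathbf B_j\mathbf u$ and $\mathbf y=\mathbf C\mathbf z+\mathbf D\mathbf u$.

The finite words $v$ over $\{0,\dots,\nu\}$ form a tree with root $\emptyset$. The length $|v|$ is the *level* of $v$. Let $\mathbb T:\mathbf u\mapsto\mathbf y$ act on square-summable functions on the tree by
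$$\mathbf z(\emptyset)=0,\qquad \mathbf z(vj)=\mathbf A_j\mathbf z(v)+\mathbf B_j\mathbf u(v),\qquad \mathbf y(v)=\mathbf C\mathbf z(v)+\mathbf D\mathbf u(v).$$
It is a direct sum of $J$ *strands*, each of which uses the shifts cyclically from level to level.

Next we discard the contribution of each input after $d$ levels. For $\xi=(\xi^0,\dots,\xi^{d-1})$ define
$$Gu=(u,0,\dots,0),\quad F_j\xi=(0,\mathbf B_j\xi^0,\mathbf A_j\xi^1,\dots,\mathbf A_j\xi^{d-2}),\quad H\xi=\mathbf D\xi^0+\mathbf C\sum_{i\ge1}\xi^i .$$
Let $\mathbb T_d:u\mapsto y$ be given by
$$\xi(\emptyset)=Gu(\emptyset),\qquad\xi(vj)=F_j\xi(v)+Gu(vj),\qquad y(v)=H\xi(v). \tag{5}$$
This system has $\mu=Jm$ inputs. A product with $F_j$, $H$ or their transposes costs $O(dJ)$ operations. For $v=j_1\dots j_k$ write $F_v=F_{j_k}\cdots F_{j_1}$. Note that $F_v=0$ if $|v|\ge d$.

**Lemma 2.4.** *Under Assumption 2.2, we have $\|\mathbb T\|=\|\mathbb L\|$ and $\|\mathbb T-\mathbb T_d\|\le\frac\varepsilon3\|\mathbb L\|$.*

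## 3 Computation of the norm

It suffices to compare $\|\mathbb T_d\|$ with a given level $\gamma$. After replacing $H$ by $H/\gamma$, this level is $1$. Put
$$\Phi(Y)=\sum_{j=0}^\nu F_j^TYF_j,\qquad\varphi(Y)=Y+YG(I-G^TYG)^{-1}G^TY,\qquad P=\sum_{|v|<d}F_vGG^TF_v^T .$$
The exact Riccati recursion for (5) is $Y_{k+1}=H^TH+\Phi(\varphi(Y_k))$ with $Y_0=0$. It breaks down when $I-G^TY_kG$ is no longer positive definite. We store only $K=Y_kG$ and a factor $Z$ of the current increment. The Gramian $P$ is never formed.

### 3.1 The basic algorithm

Fix a tolerance $0<\eta\le\frac12$ and set
$$T=d+\lceil8d/\sqrt\eta\,\rceil,\qquad\lambda=\frac{\eta}{24\,d\sqrt{\mu T}} .$$
The routines Sketch and Compress are defined in Section 3.2. Each call uses fresh randomness.

**Algorithm 1** (test of the level $1$). Set $K=0$ and $Z=H^T$. For $k=0,\dots,T-1$:

1. Compute $t_k=\|Z^T\,\mathrm{Sketch}(1)\|_F^2$. If $t_0+\dots+t_k>16d\mu$, return *above*.
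2. Set $q_k=\max\{1,\lceil t_k/\lambda\rceil\}$ and $Z'=\mathrm{Compress}(Z,q_k)$.
3. Set $W=I-G^TK$ and $E=G^TZ'$. If $W-EE^T$ is not positive definite, return *above*.
4. Factor $I-E^TW^{-1}E=R^TR$ and set $U=(Z'+KW^{-1}E)R^{-1}$.
5. Replace $K$ by $K+Z'E^T$ and $Z$ by $[F_0^TU,\dots,F_\nu^TU]$.

If the loop is completed, return *below*.

The initial factor $H^T$ is used only through products in lines 1 and 2.

**Theorem 3.1.** *If $\|\mathbb T_d\|^2\le1-\eta$, then Algorithm 1 returns "below" with probability at least $3/4$. If $\|\mathbb T_d\|^2\ge1+\eta$, then it returns "above" with probability at least $3/4$. It always uses $O(\nu\mu^{3/2}d^{9/2}\eta^{-5/4})$ products with $F_j$, $H$ and their transposes.*

### 3.2 The compression step

For an integer $q\ge1$ let $r=c_0dq$, where $c_0=2304$. All matrices $\Omega,\Omega_i$ below have $r$ columns and independent $N(0,1/r)$ entries.

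$\mathrm{Sketch}(q)$ returns $V_d$, where $V_0$ is the empty matrix and
$$V_{i+1}=[G,F_0V_i,\dots,F_\nu V_i]\,\Omega_i .$$
Thus $\mathcal E\,V_dV_d^T=P$.

$\mathrm{Compress}(Z,q)$ computes an orthonormal basis $Q$ of the range of $Z^T\mathrm{Sketch}(q)$ and returns
$$Z'=[\,ZQ,\ Z(I-QQ^T)\Omega\,].$$
This matrix has at most $2r$ columns.

We measure errors in the Hilbert seminorm
$$\|S\|_*^2=\sum_{i=0}^{d-1}\sum_{|a|<d}\|G^T\Phi^i(S)F_aG\|_F^2 .$$

**Lemma 3.2.** *Fix $Z$ and $q$, and let $\tau=\operatorname{trace}(Z^TPZ)$.*

*(i) The number $t=\|Z^T\mathrm{Sketch}(1)\|_F^2$ has mean $\tau$ and lies in $[\tau/2,2\tau]$ with probability at least $3/4$. If $\tau>0$, then $\mathcal E(\tau/t)^2\le2$.*

*(ii) For $Z'=\mathrm{Compress}(Z,q)$, the error $\Xi=Z'Z'^T-ZZ^T$ satisfies $\mathcal E\,\Xi=0$ and $\mathcal E\|\Xi\|_*^2\le\mu\tau^2/(2q^2)$.*

### 3.3 The effect of compression and of the finite horizon

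The next estimate holds for all inputs simultaneously. This matters because the worst input depends on the random errors.

**Lemma 3.3.** *Let $S_0,S_1,\dots$ be symmetric with $\|S_\ell\|_*\le\beta$. Then every trajectory of (5) with square-summable input satisfies*
$$\Big|\sum_v\xi(v)^TS_{|v|}\,\xi(v)\Big|\le2d\beta\,\|u\|^2 .$$

The number $T$ of steps is justified as follows.

**Lemma 3.4.** *There is an input $u\ne0$ such that $u$ and $\mathbb T_du$ vanish on all levels $\ge T$ and $\|\mathbb T_du\|^2\ge(1-\eta/4)\|\mathbb T_d\|^2\|u\|^2$.*

### 3.4 The initial interval and the bisection

Let $\tau=\operatorname{trace}(HPH^T)$. We will see that $\tau/\mu\le\|\mathbb T_d\|^2\le d\tau$. Let $t$ be the median of independent samples of $\|H\,\mathrm{Sketch}(1)\|_F^2$. Start with $\gamma_0^2=t/(2\mu)$ and $\gamma_1^2=2dt$, and take $\eta=\varepsilon/6$.

Test $\gamma=\sqrt{\gamma_0\gamma_1}$ by a majority vote over independent runs of Algorithm 1. Replace $\gamma_0$ by $\gamma$ if the answer is *above*, and $\gamma_1$ by $\gamma$ otherwise. As soon as $\gamma_1^2\le(1+\eta)\gamma_0^2$, return $\hat\gamma=\gamma_1$. This is the algorithm of Theorem 2.3.

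## 4 An example and lower bounds

### 4.1 A heat equation with gradient noise

Let $A=A^T$ have its spectrum in $[-a_1,-a_0]$ with $a_0>0$, and let $\sum_jN_j^TN_j\le-2\rho A$. Then (a) holds with $\Theta=I$. Take $s_i=2^{i-1}a_0$ and $J=1+\lceil\log_2(a_1/a_0)\rceil$. At each eigenvalue of $A$, one factor in (b) has modulus at most $1/3$ and the others have modulus at most $1$. Hence (b) holds, and stiffness enters only through $\log(a_1/a_0)$.

An instance is the heat equation on the unit square with Dirichlet conditions and noise term $(g\cdot\nabla x)\,dw$, where $\sup|g|^2\le2\rho$. Use the five-point stencil for $A$ and forward differences for $N$. Then $J=O(\log n)$, and a shifted solve costs $O(n\log n)$ by the fast sine transform. If $m,p,\rho,\varepsilon,\delta$ are fixed and $\kappa$ grows at most polynomially in $n$, the total arithmetic cost is $n(\log n)^{O(1)}$.

### 4.2 Hard systems

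Without noise, $\mathbb T_d$ is determined by the $d$ matrices $HF_0^iG$. A deterministic algorithm then needs only polynomially many operations in $d$ and $m$, so the dependence on $1/\varepsilon$ is polylogarithmic. One noise term changes both conclusions.

**Theorem 4.1.** *For each $n=2^{\ell+2}-2$, $\ell\ge1$, there is a family $\mathcal S_n$ of stable systems (1) with $\nu=m=p=1$ and $\frac18\le\|\mathbb L\|\le2$. Its members satisfy Assumption 2.2 with $\Theta=I$ and common parameters for which $J$, $\kappa$ and $(1-\rho)^{-1}$ are $O(\log n)$. Moreover:*

*(i) Every deterministic algorithm with relative error at most $1/3$ on $\mathcal S_n$ needs more than $n/16$ operations in the worst case.*

*(ii) For each sufficiently small $\varepsilon$ there is $n=O(1/\varepsilon)$ with the following property. Every randomized algorithm that achieves relative error $\varepsilon$ with probability at least $2/3$ on each member of $\mathcal S_n$ needs more than $1/(800\varepsilon)$ operations in the worst case.*

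On $\mathcal S_n$, the number $d$ is polylogarithmic in $n/\varepsilon$. By (i), Theorem 2.3 has no deterministic counterpart. This covers all Krylov, ADI and projection methods that access the system through operations and make deterministic choices. By (ii), the exponent $5/4$ cannot be replaced by any number below $1$, whatever the power of $d$.

## 5 Conclusions

For fixed accuracy, numbers of inputs and noise terms, and parameters $\rho,J,\kappa$, the stochastic $H^\infty$-norm can be computed with a number of operations independent of the state dimension. Any such method with polynomial dependence on $d$ must be randomized and must pay a power of $1/\varepsilon$.

The optimal power lies between $1$ and $5/4$, and we have not determined it. The results are complexity bounds in exact arithmetic. The constants and the power of $d$ are large and have not been optimized, and we report no numerical experiments. For small systems or high accuracy, the method of [1] remains preferable.

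## A Appendix

### A.1 Generalization

Suppose that the noise terms are $(N_jx+M_ju)\,dw_j$, and count products with $M_j$ and $M_j^T$ as operations. Replace $N_jx$ by $N_jx+M_ju$ in $\Lambda_X$ and in (3). Theorem 2.1 remains valid [3], and so does (4).

In the proof of Lemma 2.4, only the bound for the $\mathbf B_j$ changes. By the triangle inequality, it holds with $\|\Theta^{1/2}B\|$ replaced by
$$\|\Theta^{1/2}B\|+\Big(\tfrac12\min_is_i\,\Big\|\sum_jM_j^T\Theta M_j\Big\|\Big)^{1/2}.$$
With the same replacement in (c), Theorem 2.3 holds for these systems.

### A.2 Proofs

**Proof of Lemma 2.4.** *Decay.* For $u=0$, (3) and (a) give
$$\|z\|_\Theta^2-\|z_0\|_\Theta^2=-2x^T\Theta Ax\ge\rho^{-1}\sum_{j\ge1}\|z_j\|_\Theta^2 .$$
So without input, the sum of $\|z(v)\|_\Theta^2$ over a level of a strand does not increase with the level.

Start from a state $z$ and follow the letter $0$ for $J$ steps. For $u=0$ we have $z_0=(sI+A)(sI-A)^{-1}z$, and these factors commute. By (b), the final state $\zeta$ satisfies $\|\zeta\|_\Theta^2\le\frac12\|z\|_\Theta^2$. The branches leaving this path carry at most $\rho(\|z\|_\Theta^2-\|\zeta\|_\Theta^2)$ in total. Hence $J$ steps reduce the level sum at least by the factor $\theta=(1+\rho)/2$.

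*Truncation.* By (a), $\|(sI-A)^{-1}\|_\Theta\le1/s$. For $u=0$ this gives $|y|^2\le\frac2s\|C\Theta^{-1/2}\|^2\|z\|_\Theta^2$. For $z=0$, (4) and (a) give
$$\sum_{j\ge0}\|z_j\|_\Theta^2\le2x^T\Theta Bu\le\tfrac2s\|\Theta^{1/2}B\|^2|u|^2 .$$
Let $h(b)$ be the impulse response of $\mathbb T$ at the word $b$. Then $\mathbb T=\sum_k\mathbb T^{(k)}$, where $(\mathbb T^{(k)}\mathbf u)(ab)=h(b)\mathbf u(a)$ for $|b|=k$, and
$$\|\mathbb T^{(k)}\|^2=\Big\|\sum_{|b|=k}h(b)^Th(b)\Big\| . \tag{6}$$
The bounds above and (c) yield $\|\mathbb T^{(k)}\|\le2\kappa\|\mathbb L\|\,\theta^{\lfloor(k-1)/J\rfloor/2}$ for $k\ge1$. Also $\mathbb T_d=\sum_{k<d}\mathbb T^{(k)}$ and $\sqrt\theta\le1-(1-\rho)/4$. By (2),
$$\|\mathbb T-\mathbb T_d\|\le\frac{8\kappa J}{1-\rho}\,e^{-(1-\rho)(d-1)/(4J)}\|\mathbb L\|\le\frac\varepsilon3\|\mathbb L\| .$$

*Equality of the norms.* If $\gamma>\|\mathbb L\|$, take $X$ from Theorem 2.1 and sum (4) over the first $k$ levels of each strand. Letting $k\to\infty$ gives $\|\mathbb T\|\le\gamma$.

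Conversely, let $\gamma>\|\mathbb T\|$. Consider $k$ levels of a strand with initial state $z$ and shifts $s_{1-k},\dots,s_0$, where indices are taken modulo $J$. Let $z^TX_kz$ be the maximum of $\sum(|y|^2-\gamma^2|u|^2)$ over the inputs, with $X_0=0$. For $z=0$ this sum is at most $-(\gamma^2-\|\mathbb T\|^2)\|u\|^2$, and free responses are square summable. So the $X_k$ exist and are bounded.

Use the coordinates $(z,u)$ of the shift $s_{-k}$. By (4) and the estimate for $z=0$, the form $\Lambda_{X_k}$ is negative definite on $\{z=0\}$. By dynamic programming, its maximum over $u$ is $z^T\Delta_kz$, where $\Delta_k=X_{k+1}-X_k$. Hence
$$\Lambda_{X_k}=z^T\Delta_kz-|\tilde u|^2,\qquad\Lambda_{X_{k+1}}=\sum_{j\ge0}z_j^T\Delta_kz_j-|\tilde u|^2,$$
where $(z,\tilde u)\in\mathbb R^n\times\mathbb R^m$ are linear coordinates.

Suppose that $\Lambda_{X_k}$ has at most $m$ negative eigenvalues. The first identity gives $\Delta_k\ge0$. The second then shows that $\Lambda_{X_{k+1}}$ also has at most $m$ negative eigenvalues. Since $\Lambda_{0}$ has this property, the $X_k$ increase to some $X\ge0$. Now $\Delta_k\to0$ implies $\Lambda_X\le0$, and Theorem 2.1 gives $\|\mathbb L\|\le\gamma$. $\square$

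**Proof of Lemma 3.2.** *Moments of the sketch.* Let $\mathcal K_0$ be empty and $\mathcal K_{i+1}=[G,F_0\mathcal K_i,\dots,F_\nu\mathcal K_i]$. Then $P=\mathcal K_d\mathcal K_d^T$ and $V_i=\mathcal K_i\Psi_i$, where
$$\Psi_1=\Omega_0,\qquad\Psi_{i+1}=\operatorname{diag}(I,\Psi_i,\dots,\Psi_i)\,\Omega_i .$$
For an integer $\alpha$ with $|\alpha|\le r/4$, put $m_\alpha=\mathcal E(\chi_r^2/r)^\alpha\ge1$. For $\alpha>0$ we have $m_\alpha=\prod_{i=0}^{\alpha-1}(1+2i/r)$ and $m_{-\alpha}=\prod_{i=1}^\alpha(1-2i/r)^{-1}$. So $m_\alpha\le e^{4\alpha^2/r}$ for either sign.

We claim that $\mathcal E\|\Psi_i^TX\|_F^{2\alpha}\le m_\alpha^i$ for every matrix $X$ with $\|X\|_F=1$. For fixed $X'\ne0$, the quotient $\|\Omega_i^TX'\|_F^2/\|X'\|_F^2$ is a convex combination of variables $\chi^2_r/r$. By convexity of $x^\alpha$, its $\alpha$-th moment is at most $m_\alpha$. This proves the claim for $i=1$.

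For the induction step, split $X$ into row blocks $X_*,X_0,\dots,X_\nu$. Then
$$\|\operatorname{diag}(I,\Psi_i,\dots,\Psi_i)^TX\|_F^2=\|X_*\|_F^2+\|\Psi_i^T[X_0,\dots,X_\nu]\|_F^2$$
is a convex combination of $1$ and a variable whose $\alpha$-th moment is at most $m_\alpha^i$. Convexity and the independence of $\Omega_i$ complete the step. With $\Psi=\Psi_d$ we obtain
$$\mathcal E\|\Psi^TX\|_F^{2\alpha}\le\exp\big(4\alpha^2/(c_0q)\big). \tag{7}$$
For $\alpha=\pm24q$ the right-hand side is $e^q$. Markov's inequality gives
$$\Pr\big(\big|\ln\|\Psi^TX\|_F^2\big|>\tfrac14\big)\le2e^{-5q}. \tag{8}$$
For $\tau>0$, part (i) follows from $\mathcal E\,V_dV_d^T=P$, from (8), and from (7) with $\alpha=-2$, taking $X=\mathcal K_d^TZ/\sqrt\tau$. For $\tau=0$ we have $t=0$.

*Subspaces.* Let $U$ have at most $q$ orthonormal columns. The unit sphere of its range has a $\frac14$-net with at most $9^q$ points. The norm of a quadratic form on this range is at most twice its largest modulus on the net. By (8), $\|U^T\Psi\Psi^TU-I\|\le2(e^{1/4}-1)<\frac34$, except with probability $2\cdot9^qe^{-5q}\le1/q$. Using also (7) with $\alpha=24q$, we get
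$$\Pr\big(\sigma_{\min}(\Psi^TU)<\tfrac12\big)\le\frac1q,\qquad\mathcal E\|\Psi^TU\|^2\le2(9e)^{1/24}\le3. \tag{9}$$

*The range finder.* Put $Z_\perp=Z(I-QQ^T)$, $\Gamma=Z_\perp^TPZ_\perp$ and $M=\mathcal K_d^TZ$. Then $\operatorname{trace}\Gamma\le\tau=\|M\|_F^2$, and
$$\|\Gamma\|=\max\{|Mx|^2:\ |x|\le1,\ \Psi^TMx=0\}.$$
Split the singular value decomposition of $M$ into consecutive blocks $M_i=U_i\Sigma_i\tilde U_i^T$, $i\ge0$, of $q$ singular values each, in decreasing order. The last block may be shorter. Since $\|\Sigma_i\|^2\le\|\Sigma_{i-1}\|_F^2/q$, we have $\sum_{i\ge1}\|\Sigma_i\|^2\le\tau/q$.

For $x$ as above, $|Mx|^2\le|M_0x|^2+\tau/q$. If $\sigma_{\min}(\Psi^TU_0)\ge\frac12$, then
$$|M_0x|^2\le4|\Psi^TM_0x|^2=4\Big|\sum_{i\ge1}\Psi^TM_ix\Big|^2\le4\sum_{i\ge1}\|\Psi^TU_i\|^2\|\Sigma_i\|^2 .$$
Otherwise we use $\|\Gamma\|\le\tau$. By (9), $\mathcal E\|\Gamma\|\le14\tau/q$.

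*The variance.* Condition on $Q$. Then $\Xi=Z_\perp(\Omega\Omega^T-I)Z_\perp^T$ has mean zero. For columns $g,g'$ of $G$,
$$g^T\Phi^i(\Xi)F_ag'=\operatorname{trace}\big((\Omega\Omega^T-I)X'X^T\big),$$
where $X=[Z_\perp^TF_bg]_{|b|=i}$ and $X'=[Z_\perp^TF_{ab}g']_{|b|=i}$. Since $XX^T\le\Gamma$, the variance of this Gaussian quadratic form is at most
$$\tfrac2r\|X'X^T\|_F^2\le\tfrac2r\|\Gamma\|\,\|X'\|_F^2 .$$
Sum over $g,g',i,a$. A word of length less than $d$ factors as $ab$ in at most $d$ ways. So the sum is at most $\frac2r\mu d\,\|\Gamma\|\operatorname{trace}\Gamma$. Taking the expectation over $Q$ gives $\mathcal E\|\Xi\|_*^2\le28\mu\tau^2/(c_0q^2)$, which proves (ii). $\square$

**Proof of Lemma 3.3.** Put $u_\ell=(\sum_{|v|=\ell}|u(v)|^2)^{1/2}$, with $u_\ell=0$ for $\ell<0$. Fix $\ell$ and insert $\xi(v)=\sum_{v=v'v''}F_{v''}Gu(v')$. Then $\sum_{|v|=\ell}\xi(v)^TS_\ell\xi(v)$ is a sum of the terms
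$$\sum_{|c|=\ell-i-k}\ \sum_{|a|=k}u(ca)^TG^T\Phi^i(S_\ell)F_aG\,u(c),\qquad i,k\ge0,\ \ i+k<d,$$
each occurring at most twice. By the Cauchy–Schwarz inequality, such a term has modulus at most $\beta_{ik}u_{\ell-i}u_{\ell-i-k}$, where
$$\beta_{ik}^2=\sum_{|a|=k}\|G^T\Phi^i(S_\ell)F_aG\|_F^2 .$$
Since $\sum_{i,k}\beta_{ik}^2\le\beta^2$, a second application bounds the level sum by $2\beta\sum_{i<d}u_{\ell-i}^2$. Now sum over $\ell$. $\square$

**Proof of Lemma 3.4.** We use a standard localization argument. Let $\sigma=\|\mathbb T_d\|^2$ and $L=T-d$. Take any input with $\|u\|=1$ and put $u^\omega(v)=e^{i\omega|v|}u(v)$. Then $f(\omega)=\|\mathbb T_du^\omega\|^2$ is an even trigonometric polynomial of degree less than $d$, with $0\le f\le\sigma$. Bernstein's inequality gives $|f''|\le d^2\sigma$, so $f(\omega)\ge f(0)-\frac12d^2\sigma\omega^2$.

Let $\chi(\ell)=\sqrt{2/(L+1)}\,\sin\frac{\pi\ell}{L+1}$ for $1\le\ell\le L$, and $\chi(\ell)=0$ otherwise. Then $\sum\chi(\ell)^2=1$ and $\sum(\chi(\ell+1)-\chi(\ell))^2\le\pi^2/L^2$. The inputs $u^{(k)}(v)=\chi(|v|-k)u(v)$, $k\in\mathbb Z$, satisfy $\sum_k\|u^{(k)}\|^2=1$. Parseval's identity and $\omega^2\le\frac{\pi^2}4|1-e^{i\omega}|^2$ give
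$$\sum_k\|\mathbb T_du^{(k)}\|^2=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)|\hat\chi(\omega)|^2d\omega\ge f(0)-\frac{\pi^4d^2\sigma}{8L^2}\ge f(0)-\frac{\eta\sigma}4 .$$
Hence some $u^{(k)}$ has squared gain at least $f(0)-\eta\sigma/4$.

This input is supported on at most $L$ consecutive levels. The subtrees rooted at the first of these levels are copies of the whole tree and do not interact. One of them therefore carries an input with at least the same gain. Move it to the root. It is then supported on levels $<L$, and its output on levels $<T$. Finally let $f(0)$ tend to $\sigma$, and use that the inputs on levels $<L$ form a finite-dimensional space. $\square$

**Proof of Theorem 3.1.** *The recursion.* Let $Z_k$ and $Z_k'$ be the factors in step $k$. Put
$$Y_0=0,\qquad Y_{k+1}=Y_k+Z_k'Z_k'^T,\qquad\Xi_k=Z_k'Z_k'^T-Z_kZ_k^T,\qquad S_k=\sum_{i\le k}\Xi_i .$$
Set $S_{-1}=0$, and $\Xi_k=0$ if compression $k$ is not carried out. At the start of step $k$ we have $K=Y_kG$. Line 3 tests whether $W_{k+1}=I-G^TY_{k+1}G$ is positive definite.

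With $u_*=W^{-1}K^T\xi$ we have
$$(\xi+Gu)^TY_k(\xi+Gu)-|u|^2=\xi^T\varphi(Y_k)\xi-(u-u_*)^TW(u-u_*).$$
Suppose that the test in line 3 is passed. Add $|Z_k'^T(\xi+Gu)|^2$ to both sides and maximize over $u$. This gives $\varphi(Y_{k+1})-\varphi(Y_k)=UU^T$, with $U$ from line 4. Thus $Z_{k+1}Z_{k+1}^T=\Phi(\varphi(Y_{k+1})-\varphi(Y_k))$, and by induction
$$Y_k+Z_kZ_k^T=H^TH+S_{k-1}+\Phi(\varphi(Y_k)),\qquad Y_{k+1}=H^TH+S_k+\Phi(\varphi(Y_k)). \tag{10}$$
The second identity is the dynamic programming recursion for
$$\mathcal C_k(u)=\sum_{|v|\le k}\Big(\xi(v)^T(H^TH+S_{k-|v|})\xi(v)-|u(v)|^2\Big).$$
So if $W_1,\dots,W_k>0$, then
$$\max\{\mathcal C_k(u):u(\emptyset)=e\}=-e^TW_{k+1}e. \tag{11}$$

*The accumulated error.* Let $\tau_k=\operatorname{trace}(Z_k^TPZ_k)$. Given the past and $t_k$, the error $\Xi_k$ has mean zero. Since $q_k\ge t_k/\lambda$, the two parts of Lemma 3.2 give $\mathcal E\|\Xi_k\|_*^2\le\mu\lambda^2$. Hence $S_k$ is a square-integrable martingale with respect to the seminorm $\|\cdot\|_*$.

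Let $\beta=\eta/(8d)$, and let $\mathcal G$ be the event that $\|S_k\|_*\le\beta$ for all $k<T$. By Doob's inequality, $\mathcal G$ fails with probability at most $T\mu\lambda^2/\beta^2<\frac18$. On $\mathcal G$, Lemma 3.3 gives
$$\Big|\mathcal C_k(u)-\sum_{|v|\le k}\big(|y(v)|^2-|u(v)|^2\big)\Big|\le\frac\eta4\|u\|^2 \tag{12}$$
for all inputs supported on levels $\le k$.

*The case $\|\mathbb T_d\|^2\ge1+\eta$.* If the algorithm returns *below*, then $\mathcal C_{T-1}\le0$ by (11). The input of Lemma 3.4 has squared gain at least $(1+\eta)(1-\eta/4)\ge1+\eta/2$. On $\mathcal G$ this contradicts (12).

*The case $\|\mathbb T_d\|^2\le1-\eta$.* On $\mathcal G$, (11) and (12) show inductively that line 3 never stops the algorithm. It remains to consider line 1.

Let $\iota_k$ be the indicator of the event that step $k$ is reached and $\|S_i\|_*\le\beta$ for all $i<k$. It is determined before step $k$ and does not increase with $k$. Suppose that $\iota_k=1$, and put $\hat Y=Y_k+Z_kZ_k^T$. By (10), $\xi^T\hat Y\xi$ is the optimal value on $k+1$ levels with root state $\xi$ and free inputs below the root. All perturbations of the weight $H^TH$ in this problem have seminorm at most $\beta$.

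Fix $i<d$ and $e\in\mathbb R^\mu$. Choose $u(\emptyset)=e$ and $u=0$ on levels $1,\dots,i$. Below each vertex of level $i$, use the optimal input for $\hat Y$, followed by zero. Lemma 3.3 gives
$$e^TG^T\Phi^i(\hat Y)Ge\le\|\mathbb T_du\|^2+\frac\eta4\|u\|^2-\big(\|u\|^2-|e|^2\big)\le|e|^2 .$$
Hence $\operatorname{trace}(\hat YP)\le d\mu$. Moreover $\sum_{i\le k}Z_iZ_i^T=\hat Y-S_{k-1}$, and $|\operatorname{trace}(S_{k-1}P)|\le\sqrt{d\mu}\,\beta\le d\mu$. Therefore $\tau_0+\dots+\tau_k\le2d\mu$.

This proves $\sum_k\iota_k\tau_k\le2d\mu$ for every outcome. By Lemma 3.2(i), $\mathcal E\sum_k\iota_kt_k\le2d\mu$. On $\mathcal G$ we have $\iota_k=1$ for every step that is reached. By Markov's inequality, the probability that $\mathcal G$ holds and line 1 stops the algorithm is at most $\frac18$. The total error probability is at most $\frac14$.

*The cost.* Step $k$ uses $O(\nu d^2q_k)$ products, or $O(\nu d^2)$ if it ends in line 1. That line ensures
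$$\sum_kq_k\le T+16d\mu/\lambda=O(\mu^{3/2}d^{5/2}\eta^{-5/4}).\qquad\square$$

**Proof of Theorem 2.3.** Let $\tau=\operatorname{trace}(HPH^T)=\sum_{|v|<d}\|HF_vG\|_F^2$. Impulses at the root show that $\|\mathbb T_d\|^2\ge\tau/\mu$. Formula (6) and the Cauchy–Schwarz inequality give $\|\mathbb T_d\|^2\le d\tau$.

The bisection of Section 3.4 has $O(\log(dm/\varepsilon))$ steps. Use $O(\log(dm/(\varepsilon\delta)))$ repetitions for the median and for each vote. By Lemma 3.2(i), Theorem 3.1 and Hoeffding's inequality, with probability at least $1-\delta$ we have
$$(1-\eta)\gamma_0^2\le\|\mathbb T_d\|^2\le(1+\eta)\gamma_1^2$$
throughout. Then $\hat\gamma$ approximates $\|\mathbb T_d\|$ with relative error at most $2\eta=\varepsilon/3$. By Lemma 2.4, it approximates $\|\mathbb L\|$ with relative error at most $\varepsilon$.

Each product in Theorem 3.1 costs $O(dJ)$ operations. One test therefore costs $O(\nu m^{3/2}J^{5/2}d^{11/2}\varepsilon^{-5/4})$ operations, and $J\le d$. The remaining work consists of products and factorizations of the stored matrices. In step $k$ these have $O(\mu+\nu dq_k)$ columns and $O(dJ(n+p)+\mu+\nu dq_k)$ rows, and there are $O(d)$ such computations. Summing over all steps and tests gives the bound on the arithmetic. $\square$

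**Proof of Theorem 4.1.** *The family.* Let $k=2^\ell$. Take an orthonormal basis $e_v,e_v'$ of $\mathbb R^n$, indexed by the binary words with $|v|\le\ell$. For $M\in\mathbb R^{k\times k}$ define $R_0,R_1$ by
$$R_je_v=e_{vj}/\sqrt2\quad(|v|<\ell),\qquad R_0e_v=\sum_{|a|=\ell}M_{av}e'_a,\quad R_1e_v=0\quad(|v|=\ell),$$
$$R_je'_{vi}=\delta_{ij}e_v',\qquad R_je'_\emptyset=0 .$$
Put $\vartheta=1-1/(4\ell+2)$, $A_j=\vartheta R_j$, and
$$A=\tfrac12I-(I+A_0)^{-1},\quad N=A_1(I+A_0)^{-1},\quad B=e_\emptyset,\quad C=e_\emptyset'^T(I+A_0)^{-1},\quad D=0 .$$
Let $\mathcal S_n$ consist of these systems with $\|M\|\le1$ and $\|M\|_F^2\ge k/64$.

For $s=\frac12$, (3) becomes
$$z_0=A_0(z+Bu)+Bu,\qquad z_1=A_1(z+Bu),\qquad y=e_\emptyset'^T(z+Bu).$$
Since $R_0^TR_0+R_1^TR_1\le I$, identity (4) gives $A+A^T+N^TN<0$, so the system is stable. It also gives (a) with $\Theta=I$ and $\rho=\vartheta^2$. Since $A_0^{2\ell+2}=0$, (b) holds with $J=2\ell+2$ copies of the shift $\frac12$.

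The variable $\xi=z+Bu$ satisfies $\xi(vj)=A_j\xi(v)+B\tilde u(vj)$, where
$$\tilde u(\emptyset)=u(\emptyset),\qquad\tilde u(v0)=u(v0)+u(v),\qquad\tilde u(v1)=u(v1).$$
The map $u\mapsto\tilde u$ is the identity plus an isometry. Its norm is $2$, as inputs that are constant along a long path $00\dots0$ show.

The impulse response of $\tilde u\mapsto y$ is supported on level $2\ell+1$. It lists each entry of $\vartheta^{2\ell+1}k^{-1/2}M$ once and is zero elsewhere. So this map is a multiple of an isometry. The proof of $\|\mathbb T\|=\|\mathbb L\|$ in Lemma 2.4 needs only (a) and (b), and it gives
$$\|\mathbb L\|=2\vartheta^{2\ell+1}k^{-1/2}\|M\|_F\in[\tfrac18,2]. \tag{13}$$
Since $\|C\|\le2\ell+2$, (c) holds with $\kappa=32(\ell+1)$.

Finally,
$$(sI-A)^{-1}=(I+A_0)\big((s+\tfrac12)I+(s-\tfrac12)A_0\big)^{-1}.$$
The matrix $A_0$ is strictly block triangular and contains $M$ in a single block. By block substitution, each operation can be simulated with at most two products with $M$ or $M^T$.

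*(i)* Suppose that the algorithm uses at most $k/4$ operations for $M=I/4$. The vectors multiplied by $M$ or $M^T$ span a space of dimension at most $k/2$. Let $\Pi$ be the orthogonal projector onto its orthogonal complement. Then $M'=\frac14I+\frac34\Pi$ also defines a member of $\mathcal S_n$, and it produces the same answers.

But $\|M'\|_F^2\ge k/2=8\|M\|_F^2$. By (13), the two norms differ by a factor greater than $2$. No output has relative error at most $1/3$ for both. Since $k/4>n/16$, (i) follows.

*(ii)* We use Gaussian conditioning, as in [23]. Choose $k=2^\ell$ with $1/(200\varepsilon)<k\le1/(100\varepsilon)$. Let $M=X/(4\sqrt k)$, where $X$ has independent standard Gaussian entries. For small $\varepsilon$, with probability at least $0.99$ we have $\|X\|\le4\sqrt k$ and $k^2/4\le\|X\|_F^2\le2k^2$. On this event the system belongs to $\mathcal S_n$.

Suppose that $k/4$ operations suffice, and stop the algorithm after that many on every input. Condition on its internal randomness. It observes at most $k^2/2$ adaptively chosen linear functionals of $X$. By induction over these observations, the component of $X$ orthogonal to them is conditionally standard Gaussian. So $\|X\|_F^2$ is a known number plus a $\chi^2_f$ variable with $f\ge k^2/2$. The density of this variable is at most $f^{-1/2}\le\sqrt2/k$.

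By (13), success on the event above determines $\|X\|_F^2$ to within $6\varepsilon k^2$. This has probability at most $12\sqrt2\,\varepsilon k<0.17$. The assumed guarantee would give probability at least $0.99\cdot\frac23$, a contradiction. Hence more than $k/4>1/(800\varepsilon)$ operations are needed. $\square$
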